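\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,epigraph}
\usepackage[authoryear]{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\Y}{\mathbf{Y}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\I}{^{\mathrm{I}}}
\newcommand{\II}{^{\mathrm{II}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{protocol}[theorem]{Protocol}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Asymptotic rigidity of disagreement\\ between computable long-term forecasters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We consider computable forecasters who, after each observation from a finite set,
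  issue a probability forecast with full support for the infinite future.
  A forecaster is successful on a data sequence
  if no lower semicomputable betting test discredits him.
  Successful forecasts need not merge, and this paper determines how they fail to.
  The data define a single sequence $u_n\in[0,1]$, given by normalized halting odds,
  such that the total variation distance between any two successful forecasters
  at step $n$ is $cu_n+o(1)$.
  Only the constant $c$ depends on the forecasters.
  Almost surely $u_n$ vanishes.
  When it does not, $c$ can be arbitrarily close to the maximal value 2,
  and the only possible limiting distribution of $u_n$ is the uniform one.
  In all cases the successful forecasts have an asymptotically unique common part,
  of mass $1-u_n+o(1)$.
  These results rest on a rigidity theorem:
  along a Martin-L\"of random sequence,
  every nonnegative lower semicomputable martingale has the form $a+bu_n+o(1)$.
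\end{abstract}

\setlength\epigraphwidth{.8\textwidth}
\epigraph{The opinion which is fated to be ultimately agreed to by all who investigate,
  is what we mean by the truth\dots}{\citet{Peirce}}

\section{Introduction}

The topic of this paper is the extent to which data determine
probability forecasts for the infinite future.
\citet{Dawid84} gave the name \emph{Jeffreys's law} to the principle
that forecasters who fit the data must come to agree.
Its classical long-term form is due to \citet{BD}.
\citet{Vovk23} freed it from Bayesian assumptions:
a player betting against two forecasters can become infinitely rich
at the expense of one of them
unless their forecasts merge in total variation.

To regard successful forecasts as a property of the data,
we need a standard of success that does not depend on who the rival is.
The usual approach is to consider computable forecasters
and require them to pass all effective tests.
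For one-step-ahead forecasts,
Jeffreys's law then holds on every data sequence \citep{Dawid85,Vovk87}.
For long-term forecasts it does not (Example~\ref{ex:Omega}).
Vovk's strategy has to decide whether two measures are far apart,
and this is only semidecidable.

Our main result is that the failure has just one degree of freedom.
For a finite observation space
and any two successful computable forecasters with full support,
\[
  \bigl\|F\I_n-F\II_n\bigr\| = c\,u_n+o(1),
\]
where $F\I_n$ and $F\II_n$ are their forecasts at step $n$,
$c$ is a constant,
and $u_n$ is an explicit sequence determined by the data.
The forecasters can influence the size of their disagreement, but not its timing.
The sequence $u_n$ is itself tightly constrained:
either it vanishes, or it is uniformly distributed in a weak sense.
The second case has probability zero,
so this structure is invisible in measure-theoretic probability.

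Section~\ref{sec:law} defines success and states these results.
Section~\ref{sec:unique} extends them to any number of forecasters
and identifies the part of a forecast that is always asymptotically unique.
It also states the underlying theorem on lower semicomputable martingales.
It was known on which random sequences all such martingales converge;
we show that on the other random sequences they oscillate in proportion to one another.
All proofs are in Sect.~\ref{sec:proofs}.
Section~\ref{sec:comparison} discusses earlier work,
and Sect.~\ref{sec:conclusion} lists open questions.

\section{Jeffreys's law for individual sequences}\label{sec:law}

The observation space $\Y$ is finite and has at least two elements.
For finite sequences $x,z\in\Y^*$, we write $x\subseteq z$ if $x$ is a prefix of $z$.
The length of $x$ is $|x|$, the empty sequence is $\square$,
and $[x]\subseteq\Y^\infty$ is the cylinder of all infinite extensions of $x$.
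For a measure $\mu$ on $\Y^\infty$ we abbreviate $\mu([x])$ to $\mu(x)$.
The total variation norm is $\|\cdot\|$,
so the distance between two probability measures lies in $[0,2]$.
The data are $\omega=y_1y_2\dots$,
and $x_n:=y_1\dots y_{n-1}$ is the part known at step $n$.
For background on computability and randomness, see \citet{SUV}.

A \emph{forecaster} $F$ assigns to each $x\in\Y^*$
a probability measure $F_x$ concentrated on $[x]$.
\emph{Throughout the paper we require $F_x(z)$ to be positive for all $z\supseteq x$
and computable from $x$ and $z$.}
The forecast at step $n$ is $F_n:=F_{x_n}$.
No relation between the forecasts at different steps is assumed.
A \emph{prior} is a computable probability measure $P$ on $\Y^\infty$
with $P(x)>0$ for all $x$.
We identify it with the Bayesian forecaster $P_x:=P(\cdot\mid[x])$.

Forecasters are tested by Sceptic, who trades at their prices.
A \emph{portfolio} is a function $f:\Y^\infty\to[0,\infty)$
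that depends on finitely many observations.

\begin{protocol}\label{prot}
  \textbf{Testing a forecaster $F$:}\\
  \hspace*{1em}Sceptic starts with capital $\K_0$\\
  \hspace*{1em}FOR $n=1,2,\dots$:\\
  \hspace*{2.5em}Sceptic buys a portfolio $f_n$ with $\int f_n\,\dd F_n\le\K_{n-1}$\\
  \hspace*{2.5em}Reality announces $y_n\in\Y$\\
  \hspace*{2.5em}$\K_n:=\int f_n\,\dd F_{n+1}$.
\end{protocol}

This is the protocol of \citet[Sect.~2]{Vovk23}
for a Sceptic who never risks debt and may discard money.
A \emph{test} for $F$ is a lower semicomputable function $K:\Y^*\to[0,\infty)$
that Sceptic can finance with arbitrarily small subsidies.
That is, for all $x$ and $\epsilon>0$ there must be a portfolio $f$ with
\[
  \int f\,\dd F_x\le K(x)+\epsilon,
  \qquad
  \int f\,\dd F_{xy}\ge K(xy)\quad\text{for all }y\in\Y.
\]
We call $F$ \emph{successful} on $\omega$ if $\sup_nK(x_n)<\infty$ for every test $K$.

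The tests for a prior $P$ are exactly the nonnegative lower semicomputable $P$-supermartingales.
So, by the Levin--Schnorr theorem,
$P$ is successful if and only if $\omega$ is Martin-L\"of random with respect to $P$.
Every forecaster $F$ defines a prior $P^F$ by $P^F(xy):=P^F(x)F_x(xy)$.
A test $K$ for $P^F$ is also a test for $F$ (take $f:=K(xy)$ on $[xy]$).
Hence $P^F$ is successful whenever $F$ is.

\begin{example}\label{ex:Omega}
  Let $\Y=\{0,1\}$, let $P$ be the fair-coin measure,
  and let $\omega$ be the binary expansion of Chaitin's number $\Omega$.
  It is $P$-random, and $\Omega$ is the limit
  of a computable increasing sequence of rationals $\Omega_s$.
  Let $Q$ toss a fair coin until the sequence $z$ produced so far satisfies
  $0.z+2^{-|z|}\le\Omega_{|z|}$,
  and a coin with bias $1/3$ from then on.

  The switch never happens on $\omega$.
  So $Q(x_n)=P(x_n)$ for all $n$, and $Q$ is successful (Lemma~\ref{lem:standard}(b)).
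  The switch does happen on every sequence representing a number below $\Omega$.
  On that set $P$ and $Q$ are mutually singular, and outside it they coincide.
  Therefore
  \[
    \|P_n-Q_n\| = 2\times0.y_ny_{n+1}\dots,
  \]
  which is equidistributed in $[0,2]$, since $\Omega$ is normal.

  A computable strategy for Sceptic that avoids debt
  yields computable nonnegative martingales when played against $P$ and $Q$,
  and these are bounded on $\omega$.
  So the strategy in \citet[Theorem~4]{Vovk23} cannot be made computable.
\end{example}

From now on we assume that some forecaster is successful on $\omega$,
and we fix a successful prior $P$.
Let $\m:\Y^*\to(0,1]$ be the \emph{a priori probability}.
It is lower semicomputable and summable,
and it dominates every such nonnegative function up to a constant factor.
One can take for $\m(z)$ the probability
that a universal prefix-free machine with a random program halts with output $z$.
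Define the \emph{halting odds}
\[
  h(x):=\frac1{P(x)}\sum_{z\supseteq x}\m(z).
\]
This is the Bayes factor, given $x$, for the hypothesis
that the data are the output of a halting program against the hypothesis $P$.
As $h$ is a test for $P$, the number $\bar h:=\limsup_nh(x_n)$ is finite.
We call $\omega$ \emph{regular} if $\bar h=0$ and \emph{exceptional} otherwise, and we set
\[
  u_n:=
  \begin{cases}
    0 & \text{if $\omega$ is regular},\\
    \min\bigl(1,h(x_n)/\bar h\bigr) & \text{if $\omega$ is exceptional}.
  \end{cases}
\]
The supermartingale $h(x_n)$ has expectation $\sum_{|z|\ge n-1}\m(z)\to0$,
so $P$-almost every sequence is regular.

\begin{theorem}\label{thm:main}
  \textup{(a)}
  For any two forecasters $F\I$ and $F\II$ that are successful on $\omega$,
  there is $c\in[0,2]$ such that
  \[
    \bigl\|F\I_n-F\II_n\bigr\|=c\,u_n+o(1)\qquad(n\to\infty).
  \]
  \textup{(b)}
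  If $\omega$ is exceptional, $c$ can be made arbitrarily close to $2$,
  even by two successful priors
  one of which is absolutely continuous with respect to the other.
\end{theorem}

Thus $\omega$ is exceptional exactly when some two successful forecasters fail to merge.
In that case $u_n$ is, up to $o(1)$, their distance divided by its upper limit.
In particular, the choice of $P$ and $\m$ affects $u_n$ only by $o(1)$.

In Example~\ref{ex:Omega} we have $u_n=0.y_ny_{n+1}\ldots+o(1)$.
The uniform distribution there seems to come from the fair coin
and from the order on the real line.
In fact it is forced, whatever the prior.

\begin{theorem}\label{thm:uniform}
  Let $\omega$ be exceptional.
  Let $S\subseteq\Y^*$ be a decidable set containing infinitely many prefixes of $\omega$,
  and let $n_1<n_2<\dots$ be all the $n$ with $x_n\in S$.
  For every continuous $g:[0,1]\to\R$,
  \begin{equation}\label{eq:uniform}
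    \liminf_{k\to\infty}\frac1k\sum_{i=1}^kg(u_{n_i})
    \le\int_0^1g(t)\,\dd t
    \le\limsup_{k\to\infty}\frac1k\sum_{i=1}^kg(u_{n_i}).
  \end{equation}
  In particular, every point of $[0,1]$ is a limit point of $(u_{n_i})$,
  and if this sequence has a limiting distribution, it is the uniform one.
\end{theorem}

It follows that two successful forecasters who merge along one computable sequence of steps,
however sparse, merge along all steps.
It also follows that their average distance, if it converges,
converges to exactly half of the upper limit of their distance.

\section{What remains unique}\label{sec:unique}

Theorem~\ref{thm:main}(a) is not special to total variation or to two forecasters.
Call $\phi:[0,\infty)^k\to\R$ \emph{homogeneous}
if it is continuous and $\phi(tp)=t\phi(p)$ for $t\ge0$.
For finite measures $Q^1,\dots,Q^k$ on a common space, set
\[
  \phi[Q^1,\dots,Q^k]
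  :=\int\phi\Bigl(\frac{\dd Q^1}{\dd R},\dots,\frac{\dd Q^k}{\dd R}\Bigr)\,\dd R.
\]
This does not depend on the choice of the finite dominating measure $R$.
For example, $|p_1-p_2|$ gives the total variation distance,
$\sqrt{p_1p_2}$ gives the Hellinger integral,
and $\min_ip_i$ gives the mass of $Q^1\wedge\dots\wedge Q^k$,
the largest measure below all the $Q^i$.

\begin{theorem}\label{thm:erasure}
  If $F^1,\dots,F^k$ are successful on $\omega$,
  there are probability measures $\Pi^1,\dots,\Pi^k$ on a common space
  such that, for every homogeneous $\phi$,
  \[
    \phi[F^1_n,\dots,F^k_n]
    =(1-u_n)\,\phi(1,\dots,1)+u_n\,\phi[\Pi^1,\dots,\Pi^k]+o(1).
  \]
\end{theorem}

In the language of \citet{Blackwell},
observing the future is a statistical experiment for telling the $k$ forecasters apart.
Theorem~\ref{thm:erasure} says that asymptotically it is always the same experiment
$(\Pi^1,\dots,\Pi^k)$, with its outcome erased with probability $1-u_n$.
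The erased part is what all successful forecasters have in common.

\begin{corollary}\label{cor:core}
  Suppose some forecaster is successful on $\omega$.
  There are measures $C_n$ of mass $1-u_n+o(1)$
  such that every successful $F$ satisfies $F_n\ge C_n$ from some step on.
  If every successful $F$ also satisfies $F_n\ge C'_n$ from some step on,
  then $\|(C'_n-C_n)^+\|\to0$.
\end{corollary}

The source of all these statements is the following theorem.
A \emph{martingale} will always mean a function $M:\Y^*\to[0,\infty)$
with $M(x)=\sum_yP_x(xy)M(xy)$ for all $x$.

\begin{theorem}\label{thm:martingale}
  Let $\omega$ be Martin-L\"of random with respect to a prior $P$.
  For every lower semicomputable martingale $M$ there are $a,b\ge0$ such that
  \[
    M(x_n)=a+b\,u_n+o(1).
  \]
\end{theorem}

\begin{remark}
  The averages in \eqref{eq:uniform} need not converge, even for $S=\Y^*$.
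  Let $\pi$ reverse the order of the digits of a binary sequence
  within each block of positions $(k!,(k+1)!]$.
  Let $\omega$ be the image under $\pi$ of the expansion of $\Omega$;
  it is random for the fair-coin measure $P$.
  Put $M(x):=P_x\{\xi:0.\pi(\xi)<\Omega\}$.
  For $k!<n\le(k+1)!-k$, the prefix $x_n$ reveals the first $k!$ digits of $\Omega$
  and none of the next $k$.
  So $M(x_n)$ is within $2^{-k}$ of the fractional part of $2^{k!}\Omega$.
  By the randomness of $\Omega$, these fractional parts have both $0$ and $1$ as limit points.
  Theorems~\ref{thm:uniform} and~\ref{thm:martingale} then give $u_n=M(x_n)+o(1)$,
  and the averages of $u_n$ also have both $0$ and $1$ as limit points.
\end{remark}

\section{Proofs}\label{sec:proofs}

We first prove Theorems~\ref{thm:martingale} and~\ref{thm:uniform}
and then apply them to forecasters.

\subsection{Preliminaries}

For a martingale $M$ put
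\[
  A_x(M):=\bigcup\{[z]:z\supseteq x,\ M(z)>1\}.
\]
This set grows with $M$ and shrinks when $x$ is extended.
It is effectively open, uniformly in $x$ and in a program lower semicomputing $M$.
Ville's inequality says that
\begin{equation}\label{eq:Ville}
  P_x(A_x(M))\le M(x).
\end{equation}
We mostly use the randomness of $\omega$ through the next lemma,
a version of an iteration argument that goes back to \citet{Kucera}.

\begin{lemma}\label{lem:trap}
  Let $G_x\subseteq[x]$, $x\in\Y^*$, be uniformly effectively open.
  If $\omega\in G_{x_n}$ for all large $n$, then $\limsup_nP_n(G_{x_n})=1$.
\end{lemma}

\begin{proof}
  Suppose that $\omega\in G_{x_n}$ and $P_n(G_{x_n})<q$ for all $n\ge n_0$,
  where $q<1$ is rational.
  Enumerate $G_x$ as a union of disjoint cylinders $[z_1],[z_2],\dots$ with $z_i\supsetneq x$.
  Let $W(x)$ consist of the $z_j$ with $\sum_{i\le j}P_x(z_i)<q$.
  The sets $W(x)$ are uniformly enumerable,
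  and $W(x_n)$ omits no $z_j$ when $n\ge n_0$.
  Put $W_0:=\{x_{n_0}\}$ and $W_{k+1}:=\bigcup_{x\in W_k}W(x)$.
  By induction, $\sum_{z\in W_k}P(z)\le q^k$,
  and $W_k$ contains some $x_n$ with $n\ge n_0$.
  So $\omega$ fails a Martin-L\"of test.
\end{proof}

An \emph{approximation} of a martingale $M$
is a uniformly computable sequence of martingales
$0=M^0\le M^1\le\dots$ converging to $M$ pointwise.
The following facts are known \citep[cf.][Sect.~3]{MNZ};
we include proofs to cover general priors.

\begin{lemma}\label{lem:standard}
  \textup{(a)} Every computable martingale has a finite limit along $\omega$.
  \textup{(b)} A prior $Q$ is successful if and only if $\lim_nQ(x_n)/P(x_n)>0$.
  \textup{(c)} Every lower semicomputable martingale has an approximation.
\end{lemma}

\begin{proof}
  (a) A computable martingale $M$ is a test, so it is bounded along $\omega$.
  Suppose $\liminf M(x_n)<\alpha<\beta<\limsup M(x_n)$ for rational $\alpha,\beta$.
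  Let $G_x$ be the union of the sets $A_z(M/\beta)$ over $z\supseteq x$ with $M(z)<\alpha$.
  Then $\omega\in G_{x_n}$ for all $n$.
  Applying \eqref{eq:Ville} at the minimal such $z$ gives $P_x(G_x)\le\alpha/\beta$,
  contrary to Lemma~\ref{lem:trap}.

  (b) The limit exists by (a).
  If $Q$ is successful, it is positive, since $P/Q$ is a test for $Q$.
  The converse holds because $KQ/P$ is a test for $P$ whenever $K$ is a test for $Q$.

  (c) The function $\mu:=MP$ defines a measure, which we may assume nonzero.
  Given a rational $r\in(0,\mu(\square))$, we can compute a measure $\nu\le\mu$ of mass $r$.
  To do so, define its rational values recursively,
  maintaining the condition ``$\nu(x)=0$ or $\nu(x)<\mu(x)$''.
  If the condition holds at $x$,
  then $\nu(x)$ can be split into nonnegative rationals $\nu(xy)$ satisfying it,
  and a search finds such a splitting.

  Now take computable rationals $0=r_0<r_1<\dots$ converging to $\mu(\square)$.
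  Put $\mu^0:=0$ and $\mu^{s+1}:=\mu^s+\nu$,
  where $\nu\le\mu-\mu^s$ has mass $r_{s+1}-r_s$ and is computed as above.
  Then $M^s:=\mu^s/P$ is an approximation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:martingale}}

Let $M$ be a lower semicomputable martingale with an approximation $(M^s)$.
It is bounded along $\omega$.
We will prove the theorem with $a$ and $b$ defined by
\begin{equation}\label{eq:ab}
  a_s:=\lim_nM^s(x_n),\qquad a:=\sup_sa_s,\qquad b:=\limsup_nM(x_n)-a.
\end{equation}
Clearly $0\le a\le\liminf_nM(x_n)$, and for every $s$,
\begin{equation}\label{eq:tail}
  \limsup_n\,(M-M^s)(x_n)=b+a-a_s\ge b.
\end{equation}
If $b=0$, then $M(x_n)\to a$ and we are done.
If $b>0$, we say that $M$ \emph{oscillates}
and call $v_n:=(M(x_n)-a)/b$ its \emph{profile}.
A profile satisfies $\liminf v_n\ge0$ and $\limsup v_n=1$.
We have to show that $v_n=u_n+o(1)$.

\begin{lemma}\label{lem:normal}
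  Let $M$ oscillate with profile $v_n$, and let $\eta>0$.
  There is a lower semicomputable martingale $L$ with an approximation $(L^s)$ such that
  \begin{itemize}
  \item[\textup{(i)}] $\omega\in A_{x_n}(L-L^s)$ for all $n$ and $s$;
  \item[\textup{(ii)}] $L(x_n)<1+\eta$ and $|L(x_n)-v_n|<\eta$ for all large $n$.
  \end{itemize}
\end{lemma}

\begin{proof}
  Choose a rational $r$ with $1<rb<1+\eta/2$, and then $j$ with $r(a-a_j)<\eta/2$.
  Put $L:=r(M-M^j)$ and $L^s:=r(M^{j+s}-M^j)$.
  Property (i) follows from \eqref{eq:tail}.
  Property (ii) follows from $L(x_n)=rb\,v_n+r(a-a_j)+o(1)$.
\end{proof}

The next lemma is the main step.
By (i), each normalized martingale provides an open set containing $\omega$,
but \eqref{eq:Ville} only bounds its conditional probability by about $1$.
If the approximations of two martingales get out of step,
the early part of the slower one and the late part of the faster one
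together cover $\omega$ more cheaply.

\begin{lemma}\label{lem:sync}
  The profiles of any two oscillating martingales differ by $o(1)$.
\end{lemma}

\begin{proof}
  Suppose the profiles satisfy $v_n-v'_n>4\eta$ infinitely often, for a rational $\eta>0$.
  Let $L$ and $N$ be given by Lemma~\ref{lem:normal} for $v_n$ and $v'_n$, respectively.
  Call $z$ \emph{unbalanced} if $L^s(z)-N^s(z)>2\eta$ for some $s$.
  The unbalanced sequences can be enumerated.
  By (ii), $L(x_n)-N(x_n)>2\eta$ infinitely often,
  so infinitely many $x_n$ are unbalanced.

  Consider the uniformly effectively open sets
  \[
    B_z:=\bigcup_t\bigl(A_z(N^t)\cap A_z(L-L^t)\bigr).
  \]
  By (i) for $N$ with $s=0$, for each $n$ there is $t$ with $\omega\in A_{x_n}(N^t)$.
  By (i) for $L$, also $\omega\in A_{x_n}(L-L^t)$.
  So $\omega\in B_{x_n}$ for all $n$.

  For any $s$, treating $t\le s$ and $t>s$ separately gives
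  \[
    B_z\subseteq A_z(N^s)\cup A_z(L-L^s).
  \]
  If $z$ is unbalanced and $s$ witnesses this, \eqref{eq:Ville} yields
  \[
    P_z(B_z)\le N^s(z)+L(z)-L^s(z)<L(z)-2\eta.
  \]

  Let $G_x$ be the union of the $B_z$ over all unbalanced $z\supseteq x$.
  These sets are uniformly effectively open, and $\omega\in G_{x_n}$ for all $n$.
  Since $B_z$ shrinks when $z$ is extended,
  $G_x=\bigcup_{z\in D}B_z$,
  where $D$ is the prefix-free set of minimal unbalanced extensions of $x$.
  (We use $D$ only for an estimate, so it need not be enumerable.)
  Therefore
  \[
    P_x(G_x)\le\sum_{z\in D}P_x(z)\bigl(L(z)-2\eta\bigr)\le L(x)-2\eta P_x(G_x).
  \]
  By (ii), $P_n(G_{x_n})\le(1+\eta)/(1+2\eta)$ for all large $n$.
  This contradicts Lemma~\ref{lem:trap}.
\end{proof}

It remains to bring in the halting odds.
Consider the lower semicomputable martingale
\[
  H(x):=\sum_z\m(z)\frac{P_z(x)}{P(x)}=h(x)+\sum_{z\subsetneq x}\frac{\m(z)}{P(z)}.
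\]
We obtain an approximation of $H$ by replacing $\m$
with computable finitely supported functions increasing to $\m$.
For it, \eqref{eq:ab} gives the constant $a_H=\sum_j\m(x_j)/P(x_j)<\infty$.
Hence $H(x_n)=a_H+h(x_n)+o(1)$.
So if $\bar h>0$, then $H$ oscillates with profile $u_n+o(1)$.

By Lemma~\ref{lem:sync}, it now suffices to show that $\bar h>0$ whenever some $M$ oscillates.
The function $w(z):=P(z)\,(M^{|z|+1}-M^{|z|})(z)$ is computable and nonnegative,
and its sum is $M(\square)$.
So $w\le\kappa\m$ for a constant $\kappa$.
Summing over $z\supseteq x$, one length at a time, gives
\[
  (M-M^{|x|})(x)\le\kappa h(x).
\]
Take a rational $r>1/b$ and put $G_x:=A_x\bigl(r(M-M^{|x|})\bigr)$.
By \eqref{eq:tail}, $\omega\in G_{x_n}$ for all $n$.
By \eqref{eq:Ville}, $P_x(G_x)\le r\kappa h(x)$.
Lemma~\ref{lem:trap} gives $\bar h\ge1/(r\kappa)>0$, as required.

\subsection{Proof of Theorem~\ref{thm:uniform}}

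It suffices to prove the first inequality in \eqref{eq:uniform},
since it can also be applied to $-g$.
We may assume $g>0$.
Suppose that, for some rationals $\gamma$ and $\gamma'$,
\[
  \int_0^1g(t)\,\dd t<\gamma<\gamma'<\liminf_k\frac1k\sum_{i=1}^kg(u_{n_i}).
\]
Cover $[0,1]$ by finitely many closed rational intervals $J_j$
and choose rationals $g_j\ge\max_{J_j}g$ so that $\sum_jg_j|J_j|<\gamma$.
Extend each $J_j$ by $2\eta$ on both sides to an open interval $(\alpha_j,\beta_j)$,
with a rational $\eta>0$ so small that $\sum_jg_j(\beta_j-\alpha_j)<\gamma$.
Apply Lemma~\ref{lem:normal} to $H$ and $\eta$.
The resulting $L$ satisfies $|L(x_n)-u_n|<2\eta$ for all large $n$.

Define the uniformly effectively open sets
\[
  E_{z,j}:=\bigcup\bigl\{A_z(L^t-L^s):s\le t,\ \alpha_j<L^s(z),\ L^t(z)<\beta_j\bigr\}.
\]
Any two sets in this union lie in a third one (take the smaller $s$ and the larger $t$).
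So \eqref{eq:Ville} gives $P_z(E_{z,j})\le\beta_j-\alpha_j$.

If $\alpha_j<L(x_n)<\beta_j$, then $\omega\in E_{x_n,j}$.
Indeed, choose $s$ with $L^s(x_n)>\alpha_j$.
By (i), $\omega\in A_{x_n}(L^t-L^s)$ for some $t\ge s$,
and $L^t(x_n)\le L(x_n)<\beta_j$.
Consequently, the functions $e_z:=\sum_jg_j1_{E_{z,j}}$,
which vanish outside $[z]$, satisfy
\[
  \int e_z\,\dd P_z\le\gamma\quad\text{for all }z,
  \qquad
  e_{x_n}(\omega)\ge g(u_n)\quad\text{for all large }n.
\]

Let $S_i$ be the prefix-free set of the elements of $S$
having exactly $i-1$ proper prefixes in $S$.
Put $k(x):=(|x|+1)^2$ and
\[
  T_x:=\frac1{k(x)}\sum_{i=1}^{k(x)}\ \sum_{z\in S_i,\ z\supseteq x}e_z,
  \qquad
  G_x:=\{T_x>\gamma'\}.
\]
The sets $G_x\subseteq[x]$ are uniformly effectively open.
As $\int T_x\,\dd P_x\le\gamma$, Markov's inequality gives $P_x(G_x)\le\gamma/\gamma'<1$.
On the other hand, $n_i\ge i$, and so for all large $n$
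\[
  T_{x_n}(\omega)\ge\frac1{n^2}\sum_{i=n}^{n^2}g(u_{n_i})>\gamma'.
\]
This contradicts Lemma~\ref{lem:trap} and proves \eqref{eq:uniform}.
The claim about limit points follows by taking a nonzero $g\ge0$ supported in a short interval.
In particular, $\liminf_nu_n=0$, whether $\omega$ is regular or exceptional.

\subsection{Reduction to Bayesian forecasters}

A successful forecaster eventually differs little
from a Bayesian who conditions one of that forecaster's earlier forecasts.

\begin{lemma}\label{lem:Bayes}
  If $F$ is successful and $\delta>0$,
  there is a successful prior $Q$ with $\limsup_n\|F_n-Q_n\|\le\delta$.
\end{lemma}

\begin{proof}
  Lemmas~\ref{lem:trap} and~\ref{lem:standard} hold for any successful prior,
  so in this proof we take $P:=P^F$.
  Measure the revision made after observing $y$ by
  \[
    \rho(xy):=\sup_{z\supseteq xy}\frac{F_{xy}(z)\,F_x(xy)}{F_x(z)}\in[1,\infty].
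  \]
  Put $K(\square):=1$ and $K(xy):=K(x)\min(2,\rho(xy))$.
  This function is lower semicomputable.
  To see that it is a test, fix $x$ and $\epsilon>0$.
  For each $y$ choose $z_y\supseteq xy$
  at which the ratio above is at least $\min(2,\rho(xy))/(1+\epsilon)$.
  The portfolio $f:=\sum_yK(xy)1_{[z_y]}/F_{xy}(z_y)$ satisfies
  $\int f\,\dd F_{xy}=K(xy)$ and $\int f\,\dd F_x\le(1+\epsilon)K(x)$.

  Now fix a rational $\epsilon>0$.
  Since $K$ is bounded along $\omega$,
  $\prod_{n>j}\rho(x_n)\le1+\epsilon$ for all large $j$.
  For such $j$, repeated use of the definition of $\rho$ gives
  \begin{equation}\label{eq:revision}
    F_n(z)\le(1+\epsilon)\frac{F_j(z)}{P_j(x_n)},
    \qquad n\ge j,\quad z\supseteq x_n.
  \end{equation}

  Let $G_x$ be the union of the $[z]$ with $z\supseteq x$ and $F_x(z)>(1+\epsilon)P_x(z)$.
  Then $P_x(G_x)\le1/(1+\epsilon)$.
  By Lemma~\ref{lem:trap}, we can fix $j$
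  such that \eqref{eq:revision} holds and $\omega\notin G_{x_j}$.
  Let $Q$ be the prior equal to $P(x_j)F_j$ on $[x_j]$ and to $P$ elsewhere.
  For $n\ge j$,
  \[
    r_n:=\frac{Q(x_n)}{P(x_n)}=\frac{F_j(x_n)}{P_j(x_n)}\le1+\epsilon.
  \]
  Inequality \eqref{eq:revision} says that $F_n\le(1+\epsilon)r_nQ_n$ on cylinders,
  and hence on all Borel sets.
  Comparing total masses gives $r_n\ge1/(1+\epsilon)$, so $Q$ is successful.
  Finally, $F_n\le(1+\epsilon)^2Q_n$ implies $\|F_n-Q_n\|\le2((1+\epsilon)^2-1)$,
  which is at most $\delta$ for small $\epsilon$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}(a) and~\ref{thm:erasure}}

Identify bounded sequences that differ by $o(1)$, and use the norm $\limsup_n|\cdot|$.
Let $\mathcal U$ be the set of sequences $a+bu_n$ with $a,b\in\R$,
and let $\mathcal U_+$ be the set of those with $b\ge0$.
Both sets are closed:
they are a plane and a closed half-plane if $\omega$ is exceptional,
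and both are a line otherwise.

\emph{Step 1.}
Call $\phi$ \emph{simple} if it is a maximum of finitely many linear forms
with nonnegative rational coefficients.
We claim that the sequence $\phi[F^1_n,\dots,F^k_n]$ belongs to $\mathcal U_+$
for simple $\phi$ and successful $F^1,\dots,F^k$.
The functional $\phi[\cdot]$ is Lipschitz in total variation.
So, by Lemma~\ref{lem:Bayes}, it suffices to consider successful priors $Q^1,\dots,Q^k$.

Take positive rationals $t_1,\dots,t_k$, and put $R:=\sum_iQ^i$.
Let $\mu$ be the measure with density
$\phi(t_1\,\dd Q^1/\dd R,\dots,t_k\,\dd Q^k/\dd R)$ with respect to $R$.
Then
\begin{equation}\label{eq:levels}
  \mu(x)=\lim_{l\to\infty}\sum_{z\supseteq x,\ |z|=l}
  \phi\bigl(t_1Q^1(z),\dots,t_kQ^k(z)\bigr),
\end{equation}
because the ratios $Q^i(z)/R(z)$ converge to $\dd Q^i/\dd R$ in $L_1(R)$ by L\'evy's theorem.
The sums increase with $l$, as $\phi$ is subadditive.
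So $\mu/P$ is a lower semicomputable martingale.
By Theorem~\ref{thm:martingale}, $\mathcal U_+$ contains the sequence
\[
  \frac{\mu(x_n)}{P(x_n)}=\phi[\theta_{1,n}Q^1_n,\dots,\theta_{k,n}Q^k_n],
  \qquad
  \theta_{i,n}:=t_i\frac{Q^i(x_n)}{P(x_n)}.
\]
By Lemma~\ref{lem:standard}(b), we can choose the $t_i$
so that the limits $\lim_n\theta_{i,n}$ are arbitrarily close to $1$.
The claim follows, since $\mathcal U_+$ is closed.

\emph{Step 2.}
For probability measures, $\|Q-Q'\|=2\max[Q,Q']-2$.
By Step~1,
\begin{equation}\label{eq:affine}
  \bigl\|F\I_n-F\II_n\bigr\|=a+cu_n+o(1),\qquad c\ge0.
\end{equation}
As $\liminf u_n=0$, the constant $a$ is the lower limit of the distance.
We must show that $a=0$.

First consider $P$ and a successful prior $Q$.
Suppose that $\|P_n-Q_n\|>4\epsilon$ for all large $n$,
where $\epsilon\in(0,1/2)$ is rational.
Given $x$, search for $l\ge|x|$ with
\[
  \sum_{z\supseteq x,\ |z|=l}\min(P_x(z),Q_x(z))<1-2\epsilon.
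\]
For the first $l$ found, let $G_x$ be the union of the cylinders $[z]$ in this sum
for which $Q_x(z)>(1-\epsilon)P_x(z)$.
If no $l$ is found, $G_x$ is empty.
In either case $P_x(G_x)\le(1-2\epsilon)/(1-\epsilon)$.

As in \eqref{eq:levels}, the sums tend to $1-\|P_x-Q_x\|/2$.
So the search succeeds at $x_n$ for all large $n$.
By Lemma~\ref{lem:standard}(b), $Q_n(x_j)/P_n(x_j)\to1$ uniformly in $j\ge n$.
Hence $\omega\in G_{x_n}$ for all large $n$, contrary to Lemma~\ref{lem:trap}.
Thus $a=0$ for the pair $(P,Q)$.

Fix a subsequence along which $u_n\to0$.
Along it, $\|P_n-Q_n\|\to0$ for every successful prior $Q$.
By Lemma~\ref{lem:Bayes}, the same is true of $\|P_n-F_n\|$ for every successful $F$.
The triangle inequality now gives $a=0$ in \eqref{eq:affine}.
If $\omega$ is exceptional, $c\le2$ because $\limsup u_n=1$;
otherwise we can take $c=0$.
This proves Theorem~\ref{thm:main}(a).

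\emph{Step 3.}
Homogeneous functions correspond to continuous functions on the simplex
$\Delta:=\{p\ge0:\sum_ip_i=1\}$.
Put $R_n:=\sum_iF^i_n$,
and let $\sigma_n$ be the image of $R_n$ under $(\dd F^i_n/\dd R_n)_{i\le k}$.
This is a measure of mass $k$ on $\Delta$,
and $\phi[F^1_n,\dots,F^k_n]=\int\phi\,\dd\sigma_n$.

The differences of simple functions are closed
under rational linear combinations, maxima and minima,
and they include all rational linear forms.
By the lattice version of the Stone--Weierstrass theorem, they are dense in $C(\Delta)$.
As $\mathcal U$ is a closed subspace, Step~1 implies that for every homogeneous $\phi$
\[
  \int\phi\,\dd\sigma_n=a(\phi)+b(\phi)u_n+o(1).
\]

Along a subsequence with $u_n\to0$,
Step~2 gives $\int|p_i-p_j|\,\dd\sigma_n\to0$ for all $i,j$.
So $\sigma_n$ concentrates at the centre of $\Delta$, and $a(\phi)=\phi(1,\dots,1)$.
This settles the regular case.
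In the exceptional case, choose a subsequence
along which $u_n\to1$ and $\sigma_n$ converges weakly to some $\sigma$.
Then $\Pi^i(\dd p):=p_i\,\sigma(\dd p)$ are probability measures,
and $a(\phi)+b(\phi)=\int\phi\,\dd\sigma=\phi[\Pi^1,\dots,\Pi^k]$.
This proves Theorem~\ref{thm:erasure}.

\subsection{Proofs of Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:core}}

Let $\omega$ be exceptional, and fix a rational $\epsilon\in(0,1)$.
We will construct two successful priors
whose distance has upper limit at least $2(1-\epsilon)^2$.

We may assume that the values $P(x)$ are rational and can be computed exactly.
Indeed, round each $P_x(xy)$ to a positive rational,
keeping the sum over $y$ equal to $1$
and changing the logarithm by at most $2^{-|x|}$.
This changes $P(x_n)$ by a factor with a finite positive limit,
so the new prior is successful and still has $\bar h>0$.

\emph{Step 1: a martingale that oscillates almost from $0$ to $1$.}
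We use an allocation argument similar to that in \citet[Lemma~3.5]{MNZ}.
Assign to each $x$ a half-open rational interval $I_x\subseteq[0,1)$ of length $P(x)$,
so that the intervals $I_{xy}$ partition $I_x$.
Take a computable sequence of pairs $(z_s,w_s)$ with rational $w_s>0$
such that $\m(z)=\sum_{s:z_s=z}w_s$.
Fix a rational $\beta$ with $\bar h<\beta<\bar h/(1-\epsilon)$.

For each $x$ we build $V_x\subseteq I_x$ in stages, starting from the empty set.
At stage $s$, if $z_s\supseteq x$,
we add finitely many unused half-open rational intervals of total length $w_s/\beta$.
We take them from $I_{z_s}$ while it has room,
then from the interval of the parent of $z_s$, and so on up to $I_x$.
What does not fit into $I_x$ is discarded.
Let $V^s_x$ be the set built in $s$ stages, and let $\lambda$ be Lebesgue measure.
Then
\begin{equation}\label{eq:fill}
  \frac{\lambda(V_x)}{P(x)}\le\frac{h(x)}\beta,
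  \qquad
  \frac{\lambda(V_x\cap I_z)}{P(z)}\ge\min\Bigl(1,\frac{h(z)}\beta\Bigr)
  \quad\text{for }z\supseteq x.
\end{equation}
The second inequality holds because either $I_z$ fills up,
or all the additions with $z_s\supseteq z$ stay inside $I_z$.

Let $G_x$ be the union of the $[z]$ with $z\supseteq x$ and $I_z\subseteq V^s_x$ for some $s$.
By \eqref{eq:fill}, $\limsup_nP_n(G_{x_n})\le\bar h/\beta<1$.
By Lemma~\ref{lem:trap}, we can fix a prefix $x$ of $\omega$ with $\omega\notin G_x$.
Put
\[
  N(z):=\lambda(V_x\cap I_z)/P(z),
  \qquad
  N^s(z):=\lambda(V^s_x\cap I_z)/P(z).
\]
Then $N\le1$ is a martingale with approximation $(N^s)$.

The sequence $\omega$ is not computable.
Otherwise, being random, it would be an atom of $P$, and then $h(x_n)\to0$.
Hence no rational number lies in all the intervals $I_{x_n}$.
So, for each $s$, the interval $I_{x_n}$ is eventually either inside $V^s_x$ or disjoint from it.
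The first case is excluded by $\omega\notin G_x$.
Thus $N^s(x_n)\to0$, and \eqref{eq:ab} and \eqref{eq:fill} give
\[
  N(x_n)=bu_n+o(1),\qquad b\ge\bar h/\beta>1-\epsilon.
\]

\emph{Step 2: the second prior.}
For each $z$, let $\xi_z\in[z]$ be obtained
by repeatedly appending the first least probable next observation.
The countable set $\Xi:=\{\xi_z:z\in\Y^*\}$ is $P$-null.
Consider the measures $\nu:=NP\le P$ and $\nu_s:=(N^{s+1}-N^s)P$, and put
\[
  \tilde\nu_s:=\sum_{|z|=s}\nu_s(z)\,\delta_{\xi_z},
  \qquad
  Q:=P-(1-\epsilon)\nu+(1-\epsilon)\sum_{s\ge0}\tilde\nu_s.
\]
Then $Q$ is a probability measure and $Q\ge\epsilon P$.
It is computable, since $\nu=\sum_s\nu_s$ and $\tilde\nu_s(z)=\nu_s(z)$ for all $s\ge|z|$.
So $Q$ is a successful prior, and $P\ll Q$.

The limit of $Q(x_n)/P(x_n)$ is at least $1$,
because this ratio is at least $1-N(x_n)$ and $\liminf N(x_n)=0$.
Therefore
\[
  \liminf_nQ_n(\Y^\infty\setminus\Xi)
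  =\liminf_n\frac{P(x_n)}{Q(x_n)}\bigl(1-(1-\epsilon)N(x_n)\bigr)
  \le1-(1-\epsilon)^2.
\]
As $P_n(\Xi)=0$, we obtain $\limsup_n\|P_n-Q_n\|\ge2(1-\epsilon)^2$.
This proves Theorem~\ref{thm:main}(b).

\emph{Step 3: the corollary.}
List the countably many successful forecasters as $F^1,F^2,\dots$,
and put $C^k_n:=F^1_n\wedge\dots\wedge F^k_n$.
By Theorem~\ref{thm:erasure}, for each $k$,
\[
  \|C^k_n\|=1-u_n+d_ku_n+o(1),\qquad d_k\in[0,1].
\]
If $\omega$ is regular, we can take $d_k=0$.
Otherwise $d_k=\liminf_n\|C^k_n\|$, and $d_k\to0$ by Theorem~\ref{thm:main}(b).
Let $k(n)\to\infty$ so slowly that the error term for $k=k(n)$ still tends to $0$.
Then $C_n:=C^{k(n)}_n$ has the required mass and eventually lies below each $F^i_n$.
For fixed $k$ and large $n$, both $C_n$ and $C'_n$ lie below $C^k_n$.
Hence $\|(C'_n-C_n)^+\|\le\|C^k_n-C_n\|\le d_k+o(1)$,
and it remains to let $k\to\infty$.

\section{Comparison with known results}\label{sec:comparison}

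\subsection{Long-term prediction}

The theorem of \citet{BD} asserts merging almost surely,
and so do the results of \citet{ZB} for computable priors.
They say nothing about the null set that contains the exceptional sequences.
The theorem of \citet{Vovk23} covers every sequence and even noncomputable forecasters,
but Example~\ref{ex:Omega} shows that it needs a noncomputable Sceptic.
For the same reason, no computable Sceptic can enforce
a quantitative inequality that implies it.
Theorem~\ref{thm:main} shows what effective testing does enforce.

\subsection{One-step-ahead prediction}

\citet{Vovk87} showed that, on a sequence random for two priors,
the squared Hellinger distances between their one-step-ahead forecasts are summable.
Game-theoretic versions are in \citet{Vovk09}.
\citet{HWZ} characterize Martin-L\"of and Schnorr randomness
by one-step-ahead merging.
They also announce a companion paper on the infinite horizon, which I have not seen.
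The term $cu_n$ has no counterpart in one-step-ahead prediction by computable forecasters:
in Example~\ref{ex:Omega} the one-step-ahead forecasts coincide at every step.

\subsection{Semicomputable martingales}

The results closest to Theorem~\ref{thm:martingale} concern the fair-coin measure.
Andrews, Cai, Diamondstone, Lempp and Miller proved
that all lower semicomputable martingales converge along a random sequence
if and only if it is \emph{density random},
that is, every effectively closed set containing it has density $1$ there
\citep[Theorem~3.3]{MNZ}.
So for this measure our regular sequences are the density random ones,
and the regular case of our results is close to known theory.
The contribution of this paper is the exceptional case.

Several facts about that case were known.
The interval $[0,\Omega)$, on which Example~\ref{ex:Omega} is based,
gives the standard divergent martingale \citep[Sect.~3]{MNZ}.
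An effectively closed set has upper density $1$ at each of its random elements \citep{BGKNT}.
Every random sequence that computes the halting problem is exceptional \citep{BHMN},
and so are some that do not \citep{DM}.
\citet{HMMSY} proved that $\liminf h(x_n)=0$ on random sequences,
and \citet{LZZZ} used the same sums to characterize density randomness.

These results concern convergence and extreme values.
Theorems~\ref{thm:uniform} and~\ref{thm:martingale} describe the whole trajectory,
for all lower semicomputable martingales at once.
For example, every effectively closed $E\ni\omega$ satisfies
$P_n(E)=1-b_Eu_n+o(1)$ for a constant $b_E$.

The nearest rigidity result I know is due to \citet{BLP}.
If computable increasing sequences $\alpha_s$ and $\beta_s$
converge to random reals $\alpha$ and $\beta$,
then $(\alpha-\alpha_s)/(\beta-\beta_s)$ converges.
For $\omega$ the expansion of $\Omega$,
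Theorem~\ref{thm:martingale} expresses essentially the same proportionality,
and their theorem suggested its form.
Ours does not assume that $\omega$ can be approximated in any way.

\section{Conclusion}\label{sec:conclusion}

For computable forecasters and effective tests,
the data asymptotically determine a fraction $1-u_n$ of a successful long-term forecast,
and no larger fraction.
The following questions remain open.
\begin{itemize}
\item
  Our results give no bound on the error terms.
  Can the number of their fluctuations be bounded
  in terms of the complexity of the forecasters and the randomness deficiency of the data?
\item
  Our forecasters predict everything they will observe, and observe it with certainty.
  What remains of Theorem~\ref{thm:main} when there is side information,
  or under the radical probabilism of \citet[Sect.~3]{Vovk23}?
\item
  Theorem~\ref{thm:uniform} determines the only possible limiting distribution of $u_n$
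  on exceptional sequences.
  Which limiting distributions are possible for $(u_n,\dots,u_{n+k})$?
\end{itemize}

\end{document}
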